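# THE EVALUATION COMPLEXITY OF DERIVATIVE-FREE COMPOSITE OPTIMIZATION, FOR EVERY CONVEX OUTER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A composite function $h(F)$ of $n$ variables consists of a known convex Lipschitz function $h$ and $\ell$ smooth black-box components. For general $h$, the best known derivative-free methods rebuild a model Jacobian at every iteration. They spend $\mathcal O(n\ell\epsilon^{-2})$ component evaluations to drive the unit-radius criticality measure below $\epsilon$.

We show that, when the components can be evaluated separately, the cost is governed by a quasi-norm of the subgradients of $h$. Let $L_i$ be the known Lipschitz constants of the component gradients, $D$ the initial optimality gap, and $\kappa_q$ the supremum of $(\sum_i|L_iy_i|^q)^{1/q}$ over all subgradients $y$ of $h$. For small $\epsilon$, a randomized trust-region method takes $\mathcal O(n\kappa_{2/3}D\epsilon^{-2})$ evaluations, and a deterministic one takes $\mathcal O(n\kappa_{1/2}D\epsilon^{-2})$.

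For every $h$, both bounds are optimal up to a factor of at most $\mathcal O((1+\ln\ell)^2)$, provided that $n\ge2\ell$ and $n$ exceeds a multiple of a squared logarithm of the problem parameters. They are optimal up to a constant if, in addition, $h$ is symmetric and the $L_i$ are equal. In this range, finite minimax problems cost $\Theta(n\sqrt\ell\,\epsilon^{-2})$ evaluations with randomization and $\Theta(n\ell\epsilon^{-2})$ without it.

**Keywords:** Derivative-free optimization, trust-region methods, composite functions, smoothing, worst case complexity, lower bounds.

**AMS Subject Classification (2010):** 90C30, 90C56, 90C60.

## 1. Introduction

**1.1. Composite functions in DFO.** Many non-smooth problems in derivative-free optimization (DFO) take the form
$$\min_{x\in\mathbb R^n} f(x)=h(F(x)),\qquad F=(f_1,\dots,f_\ell),$$
where $h$ is convex and known, and only values of the smooth functions $f_i$ are available. Data fitting in a norm, finite minimax problems, and exact penalties are of this type. Trust-region methods model each $f_i$ and keep $h$ intact in their subproblems (see Conn, Scheinberg, and Vicente [6] for the models, and Larson and Menickelly [13] for recent algorithms).

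Progress is usually measured by
$$\Psi(x)=f(x)-\min_{\|s\|\le1}h(F(x)+J_F(x)s),$$
where $J_F$ is the Jacobian of $F$ (see Cartis, Gould, and Toint [4]). When each component comes from its own simulation or experiment, the natural unit of cost is one value of one component.

**1.2. Worst case complexity for composite functions.** Garmanjani, Júdice, and Vicente [10] proved that $\mathcal O(\ell n^2\epsilon^{-2})$ such evaluations suffice to reach $\Psi\le\epsilon$, removing a logarithm from a bound of Grapiglia, Yuan, and Yuan [11]. They also analyzed a smoothing method, whose worst case complexity (WCC) bound is worse by a power of $\epsilon$. Davar and Grapiglia [7] later obtained $\mathcal O(n\epsilon^{-2})$ evaluations of $F$, that is, $\mathcal O(n\ell\epsilon^{-2})$ of its components.

For the average of $\ell$ smooth functions, the factor $\ell$ can be lowered to $\sqrt\ell$ by recursive gradient estimators (Nguyen et al. [17], Fang et al. [9]). These rely on the weights of the components being fixed, whereas the multipliers of a non-smooth $h$ can jump. Drusvyatskiy and Paquette [8] treated separable non-smooth $h$, with derivatives and a different criticality measure, and their factor $\sqrt\ell$ multiplies $\epsilon^{-3}$. Zhang and Xiao [22] considered the case where $F$ itself is an average. Menickelly and Wild [14] sampled the component models of a smooth sum.

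The closest lower bounds concern smooth problems. For $\ell=1$, Xia and Yuan [21] showed that randomized methods need $\Omega(nT)$ exact values, where $T=L_1D\epsilon^{-2}$, if $n$ is at least of order $T\ln T$. Peng, Tang, and Jia [19] allowed directional derivatives for deterministic methods and left the corresponding randomized bound open. In [18] they proved that the factor $\sqrt\ell$ is needed for averages of individually smooth functions when gradients are returned.

**1.3. The contribution of this paper.** We ask what the right factor is for a given outer function. The answer involves the numbers
$$\kappa_q=\sup\Big\{\Big(\sum_{i=1}^\ell|L_iy_i|^q\Big)^{1/q}:\ y\in\partial h(z),\ z\in\mathbb R^\ell\Big\}.$$
Put $\omega=1+\ln\ell$ and $T=\kappa_1D\epsilon^{-2}$. Throughout, $q=2/3$ refers to randomized methods and $q=1/2$ to deterministic ones.

First, for every $h$, every $n$, and $\epsilon\le\min\{D,\kappa_1/\omega\}$, we give a trust-region method that takes
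$$\mathcal O\big(n\kappa_qD\epsilon^{-2}+n\ell\,\omega^{1/4}\kappa_1^{3/4}D\epsilon^{-7/4}+n\ell\big)$$
evaluations (Theorem 3.1). Since $\kappa_{2/3}\le\sqrt\ell\,\kappa_1$, no convex outer function is more expensive than an average in the leading term. The method smooths $h$ only inside its subproblems, where this costs no evaluations. Smoothing then serves to keep the multipliers nearly constant over many steps, with no bound on $\|\nabla f_i\|$.

Second, for every $h$, we prove that every method needs $\Omega(\omega^{-1/q}n\kappa_qD\epsilon^{-2})$ evaluations, provided that $T\ge C\ell\omega$ and $n\ge\max\{2\ell,C\ln^2(\ell T)\}$ (Theorem 5.1). The factor $\omega^{-1/q}$ disappears for symmetric $h$ and equal $L_i$. For the $\ell_1$ norm, on which the numerical tests of [10] were run, the condition $n\ge2\ell$ is also unnecessary when the $L_i$ are equal. The lower bounds allow directional derivatives. With $\ell=1$, they settle the question of [19] for $n\ge C\ln^2T$.

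The algorithm draws on Nesterov's smoothing [16], the estimator of [9, 17], and lazily refreshed gradients [5]. Carmon et al. [3] exploited the stability of softmax weights in small balls for convex Lipschitz minimax problems. The lower bounds draw on resisting oracles [15], sequentially revealed directions [2], and hidden descent paths [12, 20]. The idea of spreading each secret over all the components is also used in [18].

Section 2 defines the problem class, and Section 3 presents the method. Section 4 proves lower bounds for averages, which Section 5 transfers to every $h$. Sections 6 and 7 contain examples and conclusions.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Unmarked norms are Euclidean, and $B(x;\Delta)$ is the closed ball.

## 2. The problem class

**Assumption 2.1.** *The function $h:\mathbb R^\ell\to\mathbb R$ is convex, globally Lipschitz continuous, and not constant.*

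**Assumption 2.2.** *Each $\nabla f_i$ is Lipschitz continuous on $\mathbb R^n$ with constant $L_i>0$, and $f(0)-\inf f\le D$.*

A method knows $h$, the $L_i$, $D$, and $\epsilon$. Each *evaluation* returns the exact value of one component at one adaptively chosen point. In the lower bounds, an evaluation may instead return one directional derivative of one component.

**Definition 2.1.** *$N_{1/2}$ is the least number of evaluations with which a deterministic method returns a point with $\Psi\le\epsilon$, for every $F$ satisfying Assumption 2.2. $N_{2/3}$ is defined likewise for randomized methods, which must succeed with probability at least $1/2$ for every such $F$.*

Replacing $f_i$ by $f_i/L_i$ and $h(z)$ by $h(L_1z_1,\dots,L_\ell z_\ell)$ changes none of $f$, $\Psi$, and $\kappa_q$. **In all proofs we therefore take $L_i=1$.**

Let $h^*$ be the conjugate of $h$ and $Y=\operatorname{dom}h^*$. The set $Y$ is bounded and convex, and has the same closure as the set of subgradients of $h$. Thus $\kappa_q=\sup_{y\in Y}\|y\|_q$, and $h$ is $\kappa_1$-Lipschitz in $\|\cdot\|_\infty$. The minimax theorem gives
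$$\Psi(x)=\min_{y\in Y}\big\{[h(F(x))-y^\top F(x)+h^*(y)]+\|J_F(x)^\top y\|\big\},\tag{1}$$
where the bracket is non-negative. Hölder's inequality gives $\kappa_1\le\kappa_q\le\ell^{1/q-1}\kappa_1$ for $0<q\le1$.

Writing $|y|_{(k)}$ for the $k$th largest of the $|y_i|$, we also define
$$\tilde\kappa_q=\sup_{y\in Y}\max_k k^{1/q}|y|_{(k)}.$$

**Lemma 2.1.** *For $q\in[1/2,1]$, one has $\tilde\kappa_q\le\kappa_q\le\omega^{1/q}\tilde\kappa_q$. If $h$ is invariant under permutations and the $L_i$ are equal, then $\kappa_q\le4\tilde\kappa_q$.*

*Proof:* The first claim follows from $k|y|_{(k)}^q\le\sum_i|y_i|^q\le\tilde\kappa_q^q\sum_{i\le\ell}1/i$.

In the symmetric case, replace the positive entries of $y\in Y$ by their average, and do the same for the negative entries. The result lies in $Y$, and by concavity $\sum_i|y_i|^q$ has not decreased. Each of the two groups contributes at most $\tilde\kappa_q^q$ to this sum. ∎

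## 3. WCC of a trust-region method with frozen multipliers

In this section $q\in\{1/2,2/3\}$, Assumptions 2.1 and 2.2 hold, and $\epsilon\le\min\{D,\kappa_1/\omega\}$.

**3.1. Smoothing the outer function.** For $p\in(1,2]$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (see [1]). Take $p=1+1/\omega$, so that $\|y\|_1/e\le\|y\|_p\le\|y\|_1$. Then $d(y)=\frac12e^2\omega\|y\|_p^2$ is 1-strongly convex with respect to $\|\cdot\|_1$, and $0\le d\le4\omega\kappa_1^2$ on $Y$. Define
$$H(z)=\max_y\{y^\top z-h^*(y)-\mu d(y)\},\qquad \mu=\frac{\epsilon}{32\omega\kappa_1^2},$$
and let $y(z)\in Y$ be the maximizer. Then $\nabla H(z)=y(z)$ and $h-\epsilon/8\le H\le h$. Strong concavity of the maximized function gives
$$\frac\mu2\|y(z')-y(z)\|_1^2\le H(z')-H(z)-y(z)^\top(z'-z)\le\frac{\|z'-z\|_\infty^2}{2\mu}.\tag{2}$$

**3.2. The algorithm.** The method runs in cycles of $K$ steps of radius $\Delta$, where
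$$\Delta=\frac{\epsilon}{200\kappa_q},\qquad \Theta=\Big(\frac{\kappa_1}{\omega\epsilon}\Big)^{1/4},\qquad K=\min\Big\{\ell,\Big\lfloor\frac{\Theta\kappa_q}{\kappa_1}\Big\rfloor\Big\},\qquad \rho=K\Delta.$$
We have $\Theta\ge1$, $K\ge1$, and $\rho\le\Theta\epsilon/(200\kappa_1)$. Substitution gives
$$\kappa_1\rho^2\le\frac{\epsilon}{200^2},\qquad \frac{\rho^3}{\mu}\le\frac{32\epsilon}{200^3},\qquad \frac{\kappa_1\rho^4}{\mu}\le\frac{32\epsilon^2}{200^4}.\tag{3}$$

Let $G_i(x)$ be the forward-difference gradient of $f_i$ with step $\Delta/\sqrt n$. It costs $n+1$ evaluations and satisfies $\|G_i(x)-\nabla f_i(x)\|\le\Delta/2$.

**Algorithm 3.1. Trust-region method with frozen multipliers**

**Initialization:** Set the base point $x_0=0$.

**Step 1 (model building):** Let $M$ have rows $G_i(x_0)^\top$, and put $m(x)=F(x_0)+M(x-x_0)$.

**Step 2 (long step):** Let $\hat x$ minimize $H(m(x))$ over $B(x_0;\rho)$. If $H(m(x_0))-H(m(\hat x))\ge\kappa_1\rho^2+\rho\epsilon$, replace $x_0$ by $\hat x$ and return to Step 1. Otherwise set
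$$\hat y=y(m(\hat x)),\qquad \pi_i=|\hat y_i|^q/Z,\qquad Z=\sum_j|\hat y_j|^q.$$

**Step 3 (short steps):** Only indices with $\hat y_i\ne0$ take part in the following updates and sums. Set $u_{0,i}=G_i(x_0)$. For $t=0,\dots,K-1$:

- If $t\ge1$, set $u_{t,i}=u_{t-1,i}$ for all $i$. If moreover $q=2/3$, draw one index $i$ from $\pi$ and add $(G_i(x_t)-G_i(x_{t-1}))/\pi_i$ to $u_{t,i}$.
- Reset $u_{t,i}=G_i(x_t)$ for each $i$ such that $t$ is a positive multiple of $\lceil1/\pi_i\rceil$.
- Put $v_t=\sum_i\hat y_i(u_{t,i}-G_i(x_0))$, and let $x_{t+1}$ minimize $H(m(x))+v_t^\top x$ over $B(x_t;\Delta)$.
- Put $y_{t+1}=y(m(x_{t+1}))$ and $\gamma_t=M^\top y_{t+1}+v_t$.

**Step 4 (criticality test):** Choose $j\in\{0,\dots,K-1\}$, uniformly at random if $q=2/3$, and so as to minimize $\|\gamma_j\|$ if $q=1/2$. Compute $\Psi(x_{j+1})$ with $G_i(x_{j+1})$ in place of each $\nabla f_i(x_{j+1})$. If the result is at most $3\epsilon/4$, return $x_{j+1}$.

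**Step 5 (acceptance):** If $H(F(x_K))<H(F(x_0))$, replace $x_0$ by $x_K$. Return to Step 1.

All subproblems are convex and involve known functions only. Step 3 makes at most $K\sum_i\pi_i\le K$ resets and at most $K$ draws. Since $K\le\ell$, a cycle costs $\mathcal O(n\ell)$ evaluations.

The test in Step 4 has error at most $\kappa_1\Delta/2\le\epsilon/400$. Hence every returned point satisfies $\Psi\le\epsilon$, and the method stops whenever $\Psi(x_{j+1})\le\epsilon/2$.

**3.3. Analysis of one cycle.** Let $r=F-m$. On $B(x_0;\rho)$, which contains all the $x_t$,
$$\|\nabla r_i(x)\|\le2\rho,\qquad |r_i(x)|\le\rho^2.\tag{4}$$
Consider a cycle that reaches Step 3. Put $R=\hat y^\top r$, whose gradient is $\kappa_1$-Lipschitz, and define
$$e_t=\|v_t-\nabla R(x_t)\|,\qquad \eta=\max_{1\le t\le K}\|y_t-\hat y\|_1,\qquad \epsilon'=\epsilon/200.$$
Expectations are conditional on the base point. When $q=1/2$, nothing is random and they can be dropped.

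The first lemma shows where the two exponents come from.

**Lemma 3.1.** *For each $t$, $\mathbb Ee_t\le3\epsilon'$.*

*Proof:* Let $E_t=\sum_i\hat y_i(u_{t,i}-G_i(x_t))$, so that $e_t\le\|E_t\|+\kappa_1\Delta/2$. The increments $\delta_{s,i}=G_i(x_s)-G_i(x_{s-1})$ have norm at most $2\Delta$. At most $1/\pi_i$ steps have passed since $u_{\cdot,i}$ was last reset or initialized.

If $q=1/2$, it follows that
$$\|E_t\|\le2\Delta\sum_i|\hat y_i|/\pi_i=2\Delta Z^2\le2\kappa_{1/2}\Delta.$$

If $q=2/3$, let $i_s$ be the index drawn at step $s$. Let $A_s$ be the set of indices not reset at any of the steps $s,\dots,t$, which does not depend on the draws. Then
$$E_t=\sum_{s=1}^t\sum_{i\in A_s}\hat y_i\Big(\frac{\mathbf 1\{i_s=i\}}{\pi_i}-1\Big)\delta_{s,i}.$$
The vectors $\delta_{s,i}$ are determined before $i_s$ is drawn, so the inner sums are martingale differences. The $s$th has second moment at most $4\Delta^2\sum_{i\in A_s}\hat y_i^2/\pi_i$. Therefore
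$$\mathbb E\|E_t\|^2\le4\Delta^2\sum_i\hat y_i^2/\pi_i^2=4\Delta^2Z^3\le4\kappa_{2/3}^2\Delta^2.$$
In both cases $\mathbb Ee_t\le3\kappa_q\Delta=3\epsilon'$. ∎

The multipliers could only move far if the long step had been taken.

**Lemma 3.2.** *One has $\rho\,\mathbb E\eta\le\epsilon'$.*

*Proof:* Optimality of $\hat x$ gives $\hat y^\top M(x_t-\hat x)\ge0$. By (2),
$$\frac\mu2\|y_t-\hat y\|_1^2\le H(m(x_t))-H(m(\hat x)).$$
By the definition of $x_{t+1}$ and (4),
$$H(m(x_{t+1}))-H(m(x_t))\le\Delta\|v_t\|\le\Delta(2\kappa_1\rho+e_t).$$
Since the long step was not taken,
$$\frac\mu2\eta^2\le\kappa_1\rho^2+\rho\epsilon+2\kappa_1\rho^2+\Delta\sum_te_t.$$
Lemma 3.1 and (3) now yield
$$\rho^2\,\mathbb E\eta^2\le\frac{2\rho^2}{\mu}(3\kappa_1\rho^2+2\rho\epsilon)\le\frac{129\,\epsilon^2}{200^3}\le\epsilon'^2.\qquad∎$$

**Lemma 3.3.** *In a cycle that reaches Step 3,*
$$\mathbb E[H(F(x_0))-H(F(x_K))]\ge\rho\,\big(\mathbb E\Psi(x_{j+1})-\epsilon/4\big).$$

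*Proof:* Let $\Phi=H(m)+R$ and $\bar\gamma=K^{-1}\sum_t\|\gamma_t\|$. The vector $\gamma_t$ is the gradient of the convex subproblem at its solution $x_{t+1}$. Optimality over the ball gives $\gamma_t^\top(x_t-x_{t+1})\ge\Delta\|\gamma_t\|$, so the subproblem decreases by at least $\Delta\|\gamma_t\|$. Hence
$$\Phi(x_t)-\Phi(x_{t+1})\ge\Delta(\|\gamma_t\|-e_t-\kappa_1\Delta/2).$$
We have $\Phi(x_0)=H(F(x_0))$. By (2) and (4),
$$H(F(x_K))\le\Phi(x_K)+\rho^2\eta+\rho^4/(2\mu).$$
Summing over $t$, and using (3) and the two preceding lemmas,
$$\mathbb E[H(F(x_0))-H(F(x_K))]\ge\rho(\mathbb E\bar\gamma-6\epsilon').\tag{5}$$

Next we apply (1) at $x_{t+1}$ with $y=y_{t+1}$. With $m$ in place of $F$, the bracket is at most $h(m)-H(m)\le\epsilon/8$. The true bracket is thus at most $\epsilon/8+2\kappa_1\rho^2\le\epsilon/8+\epsilon'$. Moreover,
$$J_F(x_{t+1})^\top y_{t+1}=\gamma_t+(\nabla R(x_{t+1})-v_t)+J_r(x_{t+1})^\top(y_{t+1}-\hat y),$$
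which has norm at most $\|\gamma_t\|+e_t+\kappa_1\Delta+2\rho\eta$.

Both rules for choosing $j$ ensure $\mathbb E\|\gamma_j\|\le\mathbb E\bar\gamma$ and $\mathbb Ee_j\le3\epsilon'$. Thus
$$\mathbb E\Psi(x_{j+1})\le\mathbb E\bar\gamma+\epsilon/8+7\epsilon',$$
and the claim follows from (5). ∎

**3.4. Worst case complexity.** It remains to count the cycles.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\epsilon\le\min\{D,\kappa_1/\omega\}$. Algorithm 3.1 returns a point with $\Psi\le\epsilon$ after at most*
$$Cn\big(\kappa_qD\epsilon^{-2}+\ell\,\omega^{1/4}\kappa_1^{3/4}D\epsilon^{-7/4}+\ell\big)$$
*evaluations, surely if $q=1/2$ and in expectation if $q=2/3$. The same bound holds for $N_q$.*

*Proof:* The value of $H(F)$ at the base point never increases, and its total decrease is at most $D+\epsilon/8$. By (4), a long step decreases it by at least $\rho\epsilon$.

Consider any other cycle. If it stops with probability less than $1/4$, then $\mathbb E\Psi(x_{j+1})\ge3\epsilon/8$, and Lemma 3.3 gives an expected decrease of at least $\rho\epsilon/8$. (In a cycle that stops, we count the decrease that Step 5 would have made.) So in every cycle the non-negative quantity
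$$4\cdot\mathbf 1\{\text{stop}\}+8\cdot\text{decrease}/(\rho\epsilon)$$
has conditional expectation at least one.

The expected number of cycles is therefore at most $4+9D/(\rho\epsilon)$. Each costs $\mathcal O(n\ell)$ evaluations, and $\rho\ge\min\{\ell\Delta,\Theta\epsilon/(400\kappa_1)\}$. This proves the bound. For $N_{2/3}$, apply Markov's inequality. ∎

## 4. Lower bounds for averages

We now construct hard instances for the average $\bar\psi$ of $k$ functions $\psi_i$. The notation in this section is independent of that in Section 3.

One variable acts as a clock. Its slope is favorable only when other variables are placed near a secret vector, called a key. Each key reveals the next one. At certain stages, called gates, this also requires knowing the average of $k$ vectors, one held by each component. The keys have several sizes and reuse the same coordinates, which keeps the dimension small.

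**4.1. The construction.** Let $A$ be a large absolute constant, fixed in Lemma 4.2. Constants $C$ do not depend on $A$ until then. Let $\beta$ be an even $C^2$ function that equals one on $[0,1]$, equals zero on $[2,\infty)$, and is non-increasing in between.

*Stages.* Define sequences by $\sigma_0=(0)$ and
$$\sigma_j=(j,\sigma_{j-1},j,\sigma_{j-1},j,\sigma_{j-1},j,\sigma_{j-1},j).$$
Fix $J\ge1$ and write $\sigma_J=(j_1,\dots,j_P)$. Stage $t$ has *level* $j_t$ and occupies an interval $I_t=[s_t,s_{t+1}]$ of length $2^{j_t+2}$, where $s_1=0$. Let $I_0$ and $I_{P+1}$ be the two remaining half-lines.

Consecutive levels differ by one, and $4^J$ stages have level zero. A maximal run of levels at most $j$ is a copy of $\sigma_j$. Its total length satisfies $Z_j=4Z_{j-1}+5\cdot2^{j+2}$ with $Z_0=4$, and so $Z_j\le24\cdot4^j$.

For $t<P$, let $t^+$ be the first later stage of level at least $j_t$. At most two stages $m$ satisfy $m^+=t$, because their levels are distinct and belong to $\{j_t-1,j_t\}$.

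*Depths.* Let $\varphi_t(s)$ be the length of $[s-\frac12,s+\frac12]\cap I_t$. Let $\nu_t$ increase from zero to one on $[s_t+1,s_{t+1}-1]$ and be constant on either side, with $|\nu_t''|\le C4^{-j_t}$. Put
$$V_t=\sum_{m:\,m^+=t}U_m,\qquad U_t=V_t+2A|I_t|,$$
$$W_t(s)=\Big(2A\int_{-\infty}^s\varphi_t+V_t\nu_t(s)\Big)(1-\nu_{t^+}(s)),$$
with $\nu_{P^+}=0$. The two factors vary on disjoint intervals, so
$$W_t'=2A\varphi_t+V_t\nu_t'-U_t\nu_{t^+}'.\tag{6}$$
Thus stage $t$ takes over the depth of the stages $m$ with $m^+=t$.

The number $U_t$ is $2A$ times the total length of some distinct stages within one copy of $\sigma_{j_t}$. Hence $0\le W_t\le U_t\le r_t^2$, where $r_t=7\sqrt A\,2^{j_t}$. By (6), $W_t'$ is $CA$-Lipschitz. Since $W_t\ge0$, this implies
$$|W_t'|\le C\sqrt{AW_t}.\tag{7}$$
Summing (6) over $t$ gives $\sum_tW_t\le2As_{P+1}\le48A4^J$. Near any given $s$, at most three of the $W_t$ vary.

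*Keys.* The variable $x$ consists of a clock $s\in\mathbb R$, a vector $u\in\mathbb R^d$, and two *registers* in $\mathbb R^{d_0}$ for each level. The stages of a level use its two registers alternately. Let $X_t$ be the register of stage $t$.

The key of stage $t$ is a vector $w_t\in\mathbb R^{d_0}$ of norm $4r_t$. With $v_t=X_t-w_t$, define
$$\Omega_t=-\frac{(W_t(s)-\|v_t\|^2)_+^2}{W_t(s)},\qquad b_t=\beta\Big(\frac{\|v_t\|}{r_t}\Big),$$
$$e_t=\int_{\|v_t\|}^\infty(\min\{\tau,1,10r_t+1-\tau\})_+\,d\tau.$$
We set $\Omega_t=0$ where $W_t=0$, and put $b_0=1$ and $e_0=0$. Note that $0\le e_t\le11r_t$.

Let $\chi_t(s)=\beta((s-s_t)/2^{j_t-1})$. These functions have disjoint supports. Each is supported in the interior of $I_{t-1}\cup I_t$ and equals one on $|s-s_t|\le1/2$.

*Gates.* Fix an integer $K\ge1$. The set $\mathcal G$ of gates consists of the first stage of level zero and every $K$th such stage after it. Thus $|\mathcal G|\ge4^J/K$, and the times $s_t$ of distinct gates are more than $4K$ apart.

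Each gate has vectors $g_{t,1},\dots,g_{t,k}\in\mathbb R^d$, with average $\bar g_t$. The data are *admissible* if $\|g_{t,i}\|\le2K$ and $\|\bar g_t\|\le2$ throughout. Put $a_t=\beta(4\|u+\bar g_t\|)$ for $t\in\mathcal G$, and $a_t=1$ otherwise.

Let $\Gamma(u)=\beta(\|u\|/R)u$. Its derivative is bounded in norm by an absolute constant $C_0$, and we take $R=(2C_0+3)K$. Finally, define
$$S=A\int_0^s(1-2\varphi_0)+\sum_{t=1}^P\Omega_t-\sum_{t=1}^P\chi_ta_t(b_{t-1}e_t+b_te_{t-1})+\frac12\sum_X(\|X\|-4r_X)_+^2+\frac12\|u\|^2,$$
$$\psi_i=S+\sum_{t\in\mathcal G}\beta\Big(\frac{s-s_t}{K}\Big)g_{t,i}^\top\Gamma(u).\tag{8}$$
Here $X$ runs over the registers and $r_X$ is the radius of the corresponding level. We call $\Omega_t$ the *well* of stage $t$, and the term containing $\chi_t$ its *transition*.

Key $t$ appears only when $s$ is in the interior of $I_{t-1}\cup\dots\cup I_{t^+}$ (for $t=P$, when $s>s_{P-1}$). The next stage to use the same register is at least $t^++2$. Hence **at each time, each register contains at most one active key**.

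**4.2. Smoothness and stationary points.** For $W_t>0$, put $\lambda_t=\|v_t\|^2/W_t$ and $\theta_t=(1-\lambda_t^2)_+$. For $W_t=0$, put $\theta_t=0$. Where $W_t>0$, differentiation gives
$$\nabla_{X_t}\Omega_t=4(1-\lambda_t)_+v_t,\qquad \partial_s\Omega_t=-\theta_tW_t'.\tag{9}$$

**Lemma 4.1.** *For admissible data, each $\nabla\psi_i$ is Lipschitz continuous with a constant depending only on $A$. The values $\psi_i(0)$ are equal, non-positive, and independent of the data. Moreover,*
$$\bar\psi\ge-CA4^J,\qquad \psi_i\ge-C(A4^J+K^2),\qquad \|\nabla\psi_i-\nabla\bar\psi\|\le CK.$$

*Proof:* Regard a well as a function of $(v,W)$. Its second derivatives in $(v,v)$, $(v,W)$, and $(W,W)$ are bounded almost everywhere by $C$, $C/\sqrt W$, and $C/W$. By (7), its Hessian in $(v,s)$ is bounded. Its gradient tends to zero with $W$, so the gradient is globally Lipschitz.

Near any given time, all but three wells depend on their own registers only, and these registers are distinct. The Hessian of the sum of the wells is therefore bounded independently of $J$.

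At most one transition is active. In it, $e_t$ and $e_{t-1}$ have size at most $C\sqrt A\,2^{j_t}$ and bounded first and second derivatives. The factors $\chi_t$, $b_t$, and $b_{t-1}$ vary on scales at least $c2^{j_t}$, and $a_t$ varies only if $j_t=0$. The product rule bounds its Hessian in terms of $A$.

At most one term of the sum in (8) is active. Since $\|\Gamma\|\le2R$ and $\|\Gamma''\|\le C/R$, its value, gradient, and Hessian are bounded by $CK^2$, $CK$, and $C$. The remaining terms of $S$ clearly have Lipschitz gradients.

At the origin, only the first transition is non-zero, and it depends on $w_1$ through $\|w_1\|$ only. The lower bounds follow from $\Omega_t\ge-W_t$, the non-negativity of the first term of $S$, and $\frac12\|u\|^2-2\|u\|\ge-2$. ∎

**Lemma 4.2.** *If $A$ is a sufficiently large absolute constant and the data are admissible, then $\|\nabla\bar\psi(x)\|\le1/4$ implies $\|X_P-w_P\|<r_P$.*

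*Proof:* We examine the three groups of variables in turn.

*The vector $u$.* For $\|u\|\ge3$, the $a_t$ are locally constant. Then $\|\nabla_u\bar\psi\|\ge\|u\|-2$ if $\|u\|\le R$, and $\|\nabla_u\bar\psi\|\ge\|u\|-2C_0$ otherwise. Hence $\|u\|<3$, and $\Gamma$ is the identity near $u$.

*The registers.* Consider an active key $t$ with $v_t\neq0$, and differentiate in $X_t$ along $v_t/\|v_t\|$. The well and the transitions are non-decreasing functions of $\|v_t\|$. The term $\frac12(\|X_t\|-4r_t)_+^2$ has derivative at least
$$(\|X_t\|-4r_t)_+^2/(\|X_t\|+4r_t).$$
All contributions are non-negative, so each is at most $1/4$. The last one forces $\|X_t\|\le6r_t$, and thus $\|v_t\|\le10r_t$.

For $\lambda\in[0,1]$ one has $\min\{\lambda^2,1-\lambda^2\}\le4(1-\lambda)\sqrt\lambda$. By (9), the contribution of the well therefore gives
$$\min\{\theta_t,1-\theta_t\}\sqrt{W_t}\le1/4.$$
This is also true when $v_t=0$. Let $\bar\theta_t=1$ if $\theta_t>1/2$, and $\bar\theta_t=0$ otherwise. By (7),
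$$|\theta_t-\bar\theta_t|\,|W_t'|\le C\sqrt A.$$

*The clock.* The active transition contributes at most $C\sqrt A$ in absolute value to $\partial_s\bar\psi$. The sum in (8) contributes at most $C$, because $\|u\|<3$. Put $\bar\theta_0=1$ and $\bar\theta_{P+1}=0$. By (6) and (9),
$$\partial_s\bar\psi=A\Big(1-2\sum_{t=0}^{P+1}\bar\theta_t\varphi_t\Big)-\sum_{t=1}^P\nu_t'\sum_{m^+=t}U_m(\bar\theta_t-\bar\theta_m)+\mathcal O(\sqrt A).$$

Suppose $s\in I_t$ is at distance at least $1/2$ from its endpoints. The first term is then $A(1-2\bar\theta_t)$, and the second is zero or has the same sign. This is impossible for large $A$.

Hence $|s-s_t|<1/2$ for some $t\in\{1,\dots,P+1\}$, and the second term vanishes. The first equals $\pm A$ if $\bar\theta_{t-1}=\bar\theta_t$, and $\pm2A(s-s_t)$ otherwise. For large $A$ we conclude that
$$\bar\theta_{t-1}\ne\bar\theta_t,\qquad |s-s_t|\le1/4.$$
If $t=P+1$, then $\bar\theta_P=1$ and $\|v_P\|^2<W_P\le r_P^2$, as claimed.

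Suppose instead that $t\le P$. Of the stages $t-1$ and $t$, the one with $\bar\theta=1$ has $b=1$. Call the other one $m$, and note that $m\ge1$. We have $W_m(s)\ge A/16$ and $\lambda_m^2\ge1/2$, so $1\le\|v_m\|\le10r_m$ for large $A$.

On this range $e_m$ has radial slope $-1$. Transition $t$ thus contributes at least $a_t$ to the radial derivative in $X_m$, which forces $a_t\le1/4$. Consequently $t$ is a gate and $\|u+\bar g_t\|>1/4$. But $\nabla_u\bar\psi$ equals $u+\bar g_t$ plus a non-negative multiple of the same vector. This contradicts $\|\nabla\bar\psi\|\le1/4$. ∎

**4.3. Counting the evaluations.** We need one Gaussian estimate. Let $\xi$ be Gaussian in $\mathbb R^d$, with any mean and with covariance $\Sigma/d$, where $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge d/2$. Then
$$\mathbb P(\|\xi\|<\tfrac12)\le e^{d/8}\,\mathbb Ee^{-d\|\xi\|^2/2}\le e^{d/8}\det(I+\Sigma)^{-1/2}\le e^{d/8}2^{-d/4}\le e^{-d/25}.\tag{10}$$

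**Theorem 4.1.** *Let $k\ge1$, $T\ge C$, and $n\ge C\ln^2(kT)$. Consider the tuples $(\psi_1,\dots,\psi_k)$ of functions on $\mathbb R^n$ with 1-Lipschitz gradients such that*
$$\psi_i(0)=0,\qquad \bar\psi\ge-T,\qquad \psi_i\ge-C(T+k),\qquad \|\nabla\psi_i-\nabla\bar\psi\|\le C\sqrt k.$$
*Suppose that a method returns a point with $\|\nabla\bar\psi\|\le1$ for every such tuple. If it is deterministic, it needs at least $cnkT$ evaluations. If it is randomized and succeeds with probability at least $1/2$, it needs at least $cn\sqrt k\,T$.*

*Proof:* Fix $A$ as in Lemma 4.2, and let $L_0$ be the Lipschitz constant in Lemma 4.1. The map
$$\psi_i\mapsto16L_0[\psi_i(\cdot/(4L_0))-\psi_i(0)]$$
produces 1-Lipschitz gradients and turns the threshold $1/4$ into $1$. Choose $J$ with $4^J$ between two sufficiently small constant multiples of $T$. Take $K=\lceil\sqrt k\rceil$ in the randomized case and $K=1$ in the deterministic case. Admissible data then give tuples in the stated class, so it suffices to argue about the unscaled functions.

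Take $d=\lfloor n/2\rfloor$ and $d_0=\lfloor(n-d-1)/(2J+2)\rfloor$, ignoring unused coordinates. Suppose that a method makes $Q<|\mathcal G|kd/4$ evaluations. We show that it fails, which proves both bounds. The keys are drawn independently and uniformly from their spheres.

*An ideal oracle.* By (8), an evaluation of $\psi_i$ is the corresponding evaluation of $S$ plus at most one linear measurement of one vector $g_{t,i}$. The measured direction is known to the method. We call this a *probe* of gate $t$.

A gate is *spent* once it has received at least $kd/4$ probes. There is always an unspent gate. Let $t^*$ be the smallest one just before the current query.

The ideal oracle deletes from $S$ all wells and transitions with index at least $t^*$, and answers with the resulting function. Its answer is determined by the probe, the keys with $t<t^*$, and the gate vectors with $t<t^*$. We reveal all of these to the method.

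Treat the output as one more query. Call a query *lucky* if
$$\|X_t-w_t\|<2r_t\ \text{ for some }t\ge t^*,\qquad\text{or}\qquad \|u+\bar g_{t^*}\|<1/2.$$
At a query that is not lucky, all deleted terms vanish together with their gradients. Indeed, the deleted wells vanish, $b_{t-1}=b_t=0$ for $t>t^*$, and $a_{t^*}=0$.

If the ideal run has no lucky query, it therefore coincides with the real run. If the data are also admissible, Lemma 4.2 shows that the output fails, since $P\ge t^*$.

Given the ideal history, the keys with $t\ge t^*$ are still uniform. A ball of radius $2r_t$ meets the sphere of radius $4r_t$ within a cap of angular radius $\pi/6$. By the standard bound on spherical caps, the first kind of luck has probability at most $Pe^{-3d_0/8}$ per query.

*Randomized methods.* Draw the $g_{t,i}$ independently from $N(0,(k/d)I)$. Let $\Pi_i$ project onto the orthogonal complement of the directions in which $g_{t^*,i}$ has been probed, and put $\bar\Pi=k^{-1}\sum_i\Pi_i$.

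Each probe direction is a function of the preceding history and of the method's own randomness. By successive Gaussian conditioning, the $g_{t^*,i}$ remain independent Gaussian vectors, with covariances $(k/d)\Pi_i$. Hence $\bar g_{t^*}$ has conditional covariance $\bar\Pi/d$, and $\operatorname{tr}\bar\Pi\ge3d/4$. By (10), the second kind of luck has probability at most $e^{-d/25}$ per query.

*Deterministic methods.* Answer every probe of an unspent gate by zero. When gate $t$ becomes spent, or when the run ends if that comes first, draw a fresh $\zeta_t\sim N(0,I/d)$. Set $g_{t,i}=\Pi_i\zeta_t$, with the projections now taken for gate $t$ at that moment. This is consistent with all earlier answers, and later probes are answered truthfully.

Every query made while $t^*=t$ precedes the drawing of $\zeta_t$. Conditionally on the history at that moment, $\bar g_t$ has covariance $\bar\Pi^2/d$, and
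$$\operatorname{tr}\bar\Pi^2\ge(3d/4-1)^2/d\ge d/2$$
for $d\ge24$. So (10) gives the same bound $e^{-d/25}$ per query.

*Conclusion.* In both cases, Gaussian concentration shows that the data fail to be admissible with probability at most $(k+1)Pe^{-d/2}$. The probability of inadmissible data or a lucky query is at most
$$(Q+1)(Pe^{-3d_0/8}+e^{-d/25})+(k+1)Pe^{-d/2}.$$
Here $Q\le nkT$, $P\le CT$, and $d_0\ge cn/\ln T$. The assumption on $n$ makes this probability less than $1/4$.

Averaging gives a fixed admissible instance on which the randomized method fails with probability at least $3/4$. For a deterministic method, any admissible outcome without a lucky query is a fixed instance on which it fails. ∎

## 5. Lower bounds for an arbitrary outer function

We transfer Theorem 4.1 to $h$ by adding variables on which $F$ depends linearly. They force the multiplier in (1) to point in a prescribed direction.

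**Theorem 5.1.** *Let Assumption 2.1 hold and $q\in\{1/2,2/3\}$. If $T=\kappa_1D\epsilon^{-2}\ge C\ell\omega$ and $n\ge\max\{2\ell,C\ln^2(\ell T)\}$, then*
$$N_q\ge c\,n\tilde\kappa_qD\epsilon^{-2}\ge c\,\omega^{-1/q}n\kappa_qD\epsilon^{-2}.$$

*Proof:* By continuity, there are $y^\circ$ in the relative interior of $Y$ and an index $k$ such that $\theta=|y^\circ|_{(k)}$ satisfies $\theta k^{1/q}\ge\tilde\kappa_q/2$. In particular, $ty^\circ\in Y$ implies $|t|\le2$. Relabel the components so that $|y_i^\circ|\ge\theta$ for $i\le k$, and put
$$\lambda=\theta k,\qquad \sigma=\frac{4\epsilon}{\lambda},\qquad T'=\frac{\lambda D}{64\epsilon^2}.$$
We have $\lambda\le\kappa_1$. Also $\lambda\ge\tilde\kappa_q/(2\ell)\ge\kappa_1/(2\ell\omega)$, by $\tilde\kappa_q\ge\tilde\kappa_1$ and Lemma 2.1. Theorem 4.1 therefore applies with parameters $k$ and $T'$ in dimension $n-\ell$.

For a tuple in its class, define
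$$\phi_i(x)=\frac{\theta}{y_i^\circ}\sigma^2\psi_i(x/\sigma)\quad(i\le k),\qquad \phi_i=0\quad(i>k).$$
Each $\nabla\phi_i$ is 1-Lipschitz, and $y^{\circ\top}\phi(x)=\lambda\sigma^2\bar\psi(x/\sigma)\ge-D/4$. Let $\Pi$ project onto the orthogonal complement of $y^\circ$, and set
$$F(x,\xi)=z^\circ+\phi(x)+\Lambda\Pi\xi,\qquad \xi\in\mathbb R^\ell.$$
The vector $z^\circ$ and the scalar $\Lambda$ will be chosen independently of the tuple. One evaluation of a component of $F$ then requires at most one evaluation of some $\psi_i$.

*The initial gap.* Let $\hat h(s)=\inf\{h(z):y^{\circ\top}z=s\}$. This convex function is finite, because $\hat h(s)\ge s-h^*(y^\circ)$. The same inequality shows that it is eventually non-decreasing. Its conjugate is $t\mapsto h^*(ty^\circ)$, so it is 2-Lipschitz.

Take a large $s^\circ$, beyond which $\hat h$ is non-decreasing. Choose $z^\circ$ with $y^{\circ\top}z^\circ=s^\circ$ and $h(z^\circ)\le\hat h(s^\circ)+D/2$. Since $y^{\circ\top}F\ge s^\circ-D/4$ everywhere,
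$$f\ge\hat h(s^\circ)-D/2\ge f(0)-D.$$
Thus Assumption 2.2 holds.

*The multiplier.* Suppose $\Psi(x,\xi)\le\epsilon$, and take a minimizer $y$ in (1). Write $y=ty^\circ+w$ with $w=\Pi y$. The $\xi$-part of $J_F^\top y$ gives $\|w\|\le\epsilon/\Lambda$. We claim that $t\ge1/2$ when $s^\circ$ and $\Lambda$ are large.

If $0\notin\operatorname{aff}Y$, this follows from
$$|1-t|\operatorname{dist}(0,\operatorname{aff}Y)=\operatorname{dist}(ty^\circ,\operatorname{aff}Y)\le\|w\|.$$

Otherwise $\operatorname{aff}Y$ is a linear subspace containing $w$. On a relative neighborhood of $y^\circ$, the function $h^*$ is bounded by some $C_h$. For large $\Lambda$, the vector $y^\circ+w$ lies in that neighborhood. Since the bracket in (1) is at most $\epsilon$ and $h^*\ge-h(0)$,
$$(y^\circ+w)^\top F-C_h\le h(F)\le y^\top F+h(0)+\epsilon.$$
Hence $(1-t)\,y^{\circ\top}F\le C_h+h(0)+\epsilon$, and the claim follows for large $s^\circ$.

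*The gradient.* The $x$-part of $J_F^\top y$ is $t\lambda\sigma\nabla\bar\psi+\sum_iw_i\nabla\phi_i$, and it has norm at most $\epsilon$. As $t\lambda\sigma\ge2\epsilon$,
$$2\epsilon\|\nabla\bar\psi\|\le\epsilon+\sigma\|w\|_1\big(\|\nabla\bar\psi\|+C\sqrt k\big).$$
For large $\Lambda$, this implies $\|\nabla\bar\psi(x/\sigma)\|\le1$.

A method for $h$ thus solves the problem of Theorem 4.1, and it needs at least
$$c(n-\ell)k^{1/q-1}T'\ge c\,n\theta k^{1/q}D\epsilon^{-2}$$
evaluations. The choice of $\theta$ and Lemma 2.1 complete the proof. ∎

The upper and lower bounds can now be combined.

**Corollary 5.1.** *Let Assumption 2.1 hold, $\epsilon\le\min\{D,c\kappa_1/(\ell^4\omega)\}$, and $n\ge\max\{2\ell,C\ln^2(\ell T)\}$. Then, for $q\in\{1/2,2/3\}$,*
$$c\,\omega^{-1/q}\,n\kappa_qD\epsilon^{-2}\ \le\ N_q\ \le\ C\,n\kappa_qD\epsilon^{-2}.$$
*If $h$ is invariant under permutations and the $L_i$ are equal, then $N_q=\Theta(n\kappa_qD\epsilon^{-2})$.*

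*Proof:* We have $T\ge\kappa_1/\epsilon\ge\ell^4\omega/c$, so Theorem 5.1 applies. In Theorem 3.1, the last two terms in parentheses are $\ell(\omega\epsilon/\kappa_1)^{1/4}T$ and $\ell$. Both are at most $T\le\kappa_qD\epsilon^{-2}$. The last claim follows from Lemma 2.1. ∎

## 6. Some examples

The table lists the factor multiplying $nD\epsilon^{-2}$. In the first two rows, all $L_i$ are equal to $L$.

| Outer function | Randomized ($\kappa_{2/3}$) | Deterministic ($\kappa_{1/2}$) |
|---|---|---|
| $\max_iz_i$ | $L\ell^{1/2}$ | $L\ell$ |
| $\Vert z\Vert_p$, $1\le p\le\infty$ | $L\ell^{1/2+1/p}$ | $L\ell^{1+1/p}$ |
| $\sum_iw_iz_i$, $w_i\ge0$ | $(\sum_i(w_iL_i)^{2/3})^{3/2}$ | $(\sum_i(w_iL_i)^{1/2})^2$ |

In the range of Corollary 5.1, randomization saves a factor of order exactly $\sqrt\ell$ for minimax problems and for all $\ell_p$ norms. For a weighted sum with $w_iL_i=i^{-2}$, the leading term of the randomized bound does not grow with $\ell$ at all.

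For the $\ell_1$ norm, the result extends to problems with many more components than variables.

**Corollary 6.1.** *Let $h=\|\cdot\|_1$ and $L_i=L$. If $\epsilon\le\min\{D,cL/(\ell\omega)\}$ and $n\ge C\ln^2(\ell T)$, then*
$$N_{2/3}=\Theta(n\ell^{3/2}LD\epsilon^{-2}),\qquad N_{1/2}=\Theta(n\ell^2LD\epsilon^{-2}).$$

*Proof:* Here $\kappa_1=\ell L$ and $T\ge\ell^2\omega/c$, and the upper bounds follow from Theorem 3.1.

For the lower bounds, normalize $L=1$ and apply Theorem 4.1 with $k=\ell$. Take $f_i(x)=\sigma^2\psi_i(x/\sigma)+B$, where $\sigma=\epsilon/\ell$ and $B$ is so large that $f_i\ge1$ for every tuple in the class. Smoothness gives $\|\nabla f_i\|^2\le2(f_i-1)$, and hence $f_i>\|\nabla f_i\|$. The linearized components thus stay positive on the unit ball, and $\Psi(x)=\epsilon\|\nabla\bar\psi(x/\sigma)\|$. The initial gap is at most $\ell\sigma^2T=D$. ∎

The results also determine the cost when derivatives are available.

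**Corollary 6.2.** *Suppose that each query returns the value and the gradient of one component. Then Theorems 3.1 and 5.1 and Corollaries 5.1 and 6.1 hold under the same hypotheses, with all bounds divided by $n$.*

*Proof:* For the upper bounds, use $G_i=\nabla f_i$ in Algorithm 3.1. For the lower bounds, one such query can be simulated by one value and $n$ directional derivatives. ∎

## 7. Conclusions

In the range of Corollary 5.1, the cost of derivative-free composite optimization is determined, up to logarithms of $\ell$, by the largest $\ell_{2/3}$ quasi-norm of a scaled subgradient of the outer function. For deterministic methods, the exponent is $1/2$. The cost in this range is that of the most expensive weighted sum whose weights are a subgradient of $h$. The non-smoothness of $h$ adds nothing to it, up to the same logarithms.

Several questions remain. We have not closed the gap between $\tilde\kappa_q$ and $\kappa_q$ for non-symmetric problems. The lower bounds do not cover general $h$ when $n<2\ell$, nor the limit $\epsilon\to0$ with $n$ fixed. The term of order $\epsilon^{-7/4}$ may be improvable, and it would be useful to dispense with knowledge of the $L_i$. Finally, the upper bound uses the unit radius in $\Psi$, which permits a smoothing error of order $\epsilon$. We do not claim it for criticality measures whose radius shrinks with $\epsilon$.

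## References

[1] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115:463–482, 1994.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[3] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *COLT*, 2021.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*, 21:1721–1739, 2011.

[5] T. Chen, G. B. Giannakis, T. Sun, and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. In *NeurIPS*, 2018.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, Philadelphia, 2009.

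[7] D. Davar and G. N. Grapiglia. TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv:2410.09165, 2024.

[8] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 178:503–558, 2019.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

[10] R. Garmanjani, D. Júdice, and L. N. Vicente. Trust-region methods without using derivatives: Worst case complexity and the non-smooth case. Preprint 15–03, Department of Mathematics, University of Coimbra, 2015.

[11] G. N. Grapiglia, J. Yuan, and Y. Yuan. A derivative-free trust-region algorithm for composite nonsmooth optimization. *Comp. Appl. Math.*, 35:475–499, 2016.

[12] P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. In *SODA*, 2017.

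[13] J. Larson and M. Menickelly. Structure-aware methods for expensive derivative-free nonsmooth composite optimization. arXiv:2207.08264, 2022.

[14] M. Menickelly and S. M. Wild. Stochastic average model methods. arXiv:2207.06305, 2022.

[15] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103:127–152, 2005.

[17] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

[18] Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[19] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

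[20] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3:60–80, 1993.

[21] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[22] J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Math. Program.*, 195:649–691, 2022.
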